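# Following the shadow: short proofs of error bounds for numerically unstable variational flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Campbell used shadowing to bound the numerical error of sampling, density evaluation, and evidence lower bound (ELBO) estimation in variational flows. We prove all of their general error bounds with one short argument that covers normalizing flows and MixFlows together. The argument also removes a hypothesis from their asymptotic density bound and halves their asymptotic ELBO bound. We then examine the finite shadowing theorem behind their diagnostic. That theorem is false as printed: for flows of length $N$, its window can be too small by a factor of order $\sqrt N$. We give a counterexample and an elementary proof of a corrected version.

## 1 Introduction

A variational flow approximates a target distribution by transporting a reference distribution through many invertible maps [2, 4]. On a computer, each map is evaluated with a small error, and later maps can amplify that error exponentially. Xu and Campbell [1] explained why the output can remain useful. If the computed trajectory stays near *some* exact trajectory, then samples, densities, and ELBO estimates obey error bounds governed by the distance between the two. We take this collection of bounds [1, Section 4] as their main theorem.

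Our first goal is to simplify its proof. The original consists of six separate proofs, a lemma derived from Jensen's inequality, and three limit theorems: weak convergence of MixFlows, the pointwise ergodic theorem, and a weak mean ergodic theorem. We make three reductions.

1. Both kinds of flow are an orbit stopped at a random time $K$. Their densities are sums of positive products, and a multiplicative bound on each term survives summation. This removes the case distinction and the lemma.
2. The ELBO estimator is an average of log density ratios at time $K$. Its error therefore needs no separate calculation.
3. All three limits are controlled by the same backward averaging operator, so Birkhoff's theorem is the only limit theorem needed.

Our second goal concerns the finite shadowing theorem [1, Section 5], which is used to check the shadowing hypothesis. It cannot be proved as stated, so we refute it and prove a correction. The error bounds do not depend on it.

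**Related work.** Behrmann et al. [5] studied numerical error one layer at a time, and Tupper [6] related shadowing to approximation in distribution. Comparing densities along the computed and shadowing orbits via the mean value theorem is the idea of [1], and we retain it. Xu and Campbell [3] later wrote the MixFlow density as an ergodic average to simplify their convergence theorem, and we borrow that identity. We know of no later proof of the error bounds that is shorter than the original.

The fixed point formulation in Section 4 is due to the work of Coomes, Koçak, and Palmer [7, 8]. Its estimate is of Newton–Kantorovich type [9], and its last step is a standard device for nonexpansive maps [10]. Pseudoinverses also appear in shadowing algorithms [11]. Our contribution in that section is the counterexample and the correction; the method is classical.

## 2 Background: variational flows

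Let $q_0$ be a reference density on $\mathcal X\subseteq\mathbb R^d$, and let $p$ be an unnormalized density of the target $\pi$. Let $F_1,\dots,F_N$ be diffeomorphisms of $\mathcal X$, with $J_n=|\det\nabla F_n|$. The *orbit* of $x=x_0$ is given by
$$x_n=F_n(x_{n-1}),\qquad x_{-n}=F_{N-n+1}^{-1}(x_{-n+1}),\qquad 1\le n\le N.$$
Replacing each map and inverse map by a numerical version, with error at most $\delta$, gives the *pseudo-orbit* $(\hat x_n)$ with $\hat x_0=x$. Bold letters denote whole sequences.

The variational distribution $q$ is the law of $Y=X_K$, where $X\sim q_0$ and $K$ is an independent random time. Write $a_n=\mathbb P(K=n)$.

**Normalizing flows.** Here $K=N$.

**MixFlows.** Here $K$ is uniform on $\{0,\dots,N\}$, and $F_n=F$, $J_n=J$ for every $n$.

In both cases, define for any sequence $\mathbf z$
$$Q_k(\mathbf z)=\sum_{n=0}^N a_n\,\frac{q_0(z_{k-n})}{\prod_{j=1}^n J_{N-j+1}(z_{k-j})}.\tag{1}$$
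By change of variables, $Q_k(\mathbf z)=q(z_k)$ whenever $z_k,z_{k-1},\dots,z_{k-N}$ is the exact backward orbit of $z_k$. The numerical sample, density, and estimator of $\mathrm{ELBO}=\int q\log(p/q)$ are
$$\hat Y=\hat X_K,\qquad \hat q(x)=Q_0(\hat{\mathbf x}),\qquad \hat E(x)=\sum_{k=0}^N a_k\log\frac{p(\hat x_k)}{Q_k(\hat{\mathbf x})}.\tag{2}$$

These are the quantities studied in [1], including the MixFlow estimator that reuses one stored two-sided pseudo-orbit. We correct one index. The normalizing flow estimator and its bound are printed in [1] with $J_n$ evaluated at state $n$, whereas change of variables requires state $n-1$.

## 3 Global error analysis via shadowing

### 3.1 The shadowing property

**Definition 3.1.** *Shadowing* holds on an index set $I$, with window $\epsilon$, if for each $x$ there is an exact orbit $\mathbf s$ such that $\|s_k-\hat x_k\|\le\epsilon$ for all $k\in I$. *Forward*, *backward*, and *joint* shadowing refer to $I=\{0,\dots,N\}$, $\{-N,\dots,0\}$, and $\{-N,\dots,N\}$, respectively. For MixFlows, shadowing is *infinite* if the same orbit and window work for every $N$.

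Each notion is implied by the corresponding $(\epsilon,\delta)$-shadowing property in [1]. For $X\sim q_0$, let $\mathbf S$ be the shadowing orbit and let $\xi_0$ be the law of $S_0$. Define
$$L_g(x)=\sup_{\|y-x\|\le\epsilon}\|\nabla\log g(y)\|.$$

We keep the conventions under which the statements of [1] are defined. The shadowing orbit is chosen measurably, and the ELBO is finite whenever it appears. Whenever $L_g$ appears, $g$ is positive and differentiable on $\mathcal X$ and on the balls involved. If $\mathcal X$ is convex, these balls may be intersected with $\mathcal X$.

### 3.2 Error analysis at a fixed flow length

The sensitivity of (1) is measured by
$$C_k(\mathbf z)=\max_{n:\,a_n>0}L_{q_0}(z_{k-n})+\sum_{j=1}^N L_{J_{N-j+1}}(z_{k-j}).$$

**Theorem 3.2.** The following hold for both normalizing flows and MixFlows.

(a) **Sampling.** Under forward shadowing, if $|f|\le U$ and $\mathrm{Lip}(f)\le\ell$, then
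$$|\mathbb Ef(Y)-\mathbb Ef(\hat Y)|\le\ell\epsilon+2U\,\mathrm{TV}(\xi_0,q_0).$$

(b) **Density evaluation.** Under backward shadowing, for every $x$,
$$|\log\hat q(x)-\log q(x)|\le\epsilon\,\big(L_q(x)+C_0(\hat{\mathbf x})\big).$$

(c) **ELBO estimation.** Assume forward shadowing for a normalizing flow, or joint shadowing for a MixFlow. If $\xi_0=q_0$, then
$$|\mathrm{ELBO}-\mathbb E\hat E(X)|\le\epsilon\,\mathbb E\big[L_p(\hat X_K)+C_K(\hat{\mathbf X})\big].$$

Parts (a) and (b) are exactly the four fixed-length sampling and density bounds of [1]. Part (c) gives the two ELBO bounds. For a normalizing flow,
$$C_K(\hat{\mathbf X})=L_{q_0}(X)+\sum_{n=1}^N L_{J_n}(\hat X_{n-1}),$$
and for a MixFlow,
$$C_K(\hat{\mathbf X})\le\max_{|n|\le N}L_{q_0}(\hat X_n)+\sum_{|n|\le N}L_J(\hat X_n).$$

### 3.3 Error analysis of long MixFlows

**Theorem 3.3.** Suppose the MixFlow map $F$ preserves $\pi$ and is ergodic. Set $G=L_{q_0}+L_J$ and $\pi(G)=\int G\,d\pi$.

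(a) **Sampling.** Under infinite forward shadowing, if $q_0,\xi_0\ll\pi$, then
$$\limsup_{N\to\infty}\ \sup_{|f|\le1,\ \mathrm{Lip}(f)\le1}|\mathbb Ef(Y)-\mathbb Ef(\hat Y)|\le\epsilon.$$

(b) **Density evaluation.** Under infinite backward shadowing, if $\xi_0\ll\pi$, then for $q_0$-almost every $x$,
$$\limsup_{N\to\infty}\frac1N|\log\hat q(x)-\log q(x)|\le\epsilon\,\pi(G).$$

(c) **ELBO estimation.** Assume infinite joint shadowing and $\xi_0=q_0$. Suppose $L_p,L_{q_0},L_J\in L^{m_1}(\pi)$ and $dq_0/d\pi\in L^{m_2}(\pi)$, where $1\le m_1<\infty$ and $1/m_1+1/m_2=1$. Then
$$\limsup_{N\to\infty}\frac1N|\mathrm{ELBO}-\mathbb E\hat E(X)|\le\epsilon\,\pi(G).$$

In [1], part (b) also assumes $L_q(x)=o(N)$. That assumption is awkward for chaotic flows, because $\nabla\log q$ involves derivatives of long compositions. Part (c) appears there with $2\epsilon\,\pi(G)$ on the right. Both theorems are proved in Appendix A.

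## 4 The shadowing window size

Fix a forward pseudo-orbit and define $A:(\mathbb R^d)^{N+1}\to(\mathbb R^d)^N$ by
$$(Au)_k=u_{k+1}-\nabla F_{k+1}(\hat x_k)u_k,\qquad 0\le k<N.$$
The equation $Au=v$ can be solved recursively, so $A$ is onto and $\lambda=\lambda_{\min}(AA^T)^{-1/2}$ is finite.

Let $M$ bound $\|\nabla^2F_{k+1}\|$ within distance $2\lambda\delta$ of $\hat x_k$, for every $k<N$. The finite shadowing theorem of [1] asserts that if $2M\lambda^2\delta\le1$, then the pseudo-orbit is shadowed with window $2\lambda\delta$. This fails even for linear maps of $\mathbb R$.

**Proposition 4.1.** For $N\ge3$, let
$$F_1(x)=x/N,\qquad F_2(x)=\dots=F_{N-1}(x)=x,\qquad F_N(x)=Nx.$$
Take $\hat F_n=F_n+\delta$ and $\hat x_0=0$. Then $M=0$ and $\lambda\le N^{3/2}$, but every exact orbit satisfies
$$\max_{0\le k\le N}|s_k-\hat x_k|\ge\tfrac12(N^2-N+1)\,\delta.$$

The proof is in Appendix A.3. For $N=25$, the asserted window is at most $250\delta$, yet every exact orbit deviates by more than $300\delta$.

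The cause is a mismatch of norms. The tolerance $\delta$ controls the errors in $\|v\|_\infty=\max_k\|v_k\|$. The constant $\lambda$ is an operator norm for $\|v\|_2=(\sum_k\|v_k\|^2)^{1/2}$. Either norm works if it is used throughout.

**Theorem 4.2 (Finite shadowing, corrected).** Let $\|\cdot\|_*$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Let $R$ be a linear right inverse of $A$, with induced norm $\kappa$. Suppose
$$\big\|\big(F_{k+1}(\hat x_k)-\hat x_{k+1}\big)_{k<N}\big\|_*\le\rho$$
for some $\rho>0$, and set $\epsilon=2\kappa\rho$. Suppose each $F_{k+1}$ is $C^2$, with $\|\nabla^2F_{k+1}\|\le M$, on the closed $\epsilon$-ball around $\hat x_k$. If $2M\kappa^2\rho\le1$, then some exact forward orbit satisfies $\|\mathbf s-\hat{\mathbf x}\|_*\le\epsilon$.

*Proof.* On the ball $\|u\|_*\le\epsilon$, define $T=RH$, where
$$H(u)_k=F_{k+1}(\hat x_k+u_k)-\hat x_{k+1}-\nabla F_{k+1}(\hat x_k)u_k.$$
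If $u=T(u)$, then $Au=H(u)$, which says that $\hat{\mathbf x}+u$ is an exact orbit.

The block $H(u)_k$ depends only on $u_k$, and its derivative has norm at most $M\|u_k\|\le M\|u\|_*$. Since $\kappa M\epsilon\le1$,
$$\|\nabla T(u)\|_*\le\|u\|_*/\epsilon\le1.$$
Also $\|T(0)\|_*\le\kappa\rho=\epsilon/2$. Integrating along the segment from $0$ to $u$ gives
$$\|T(u)\|_*\le\frac\epsilon2+\frac{\|u\|_*^2}{2\epsilon}\le\epsilon.$$
Thus for $0<\theta<1$, the map $\theta T$ is a contraction of the ball into itself, and has a fixed point. By compactness, these fixed points have a subsequential limit as $\theta\uparrow1$. That limit is fixed by $T$. ∎

For $R=A^T(AA^T)^{-1}$ we have $R^TR=(AA^T)^{-1}$, so $\|R\|_2=\lambda$. Theorem 4.2 therefore gives two repairs of the printed statement:

- Keep $\lambda$, and replace $\delta$ by $\sqrt N\delta$ in the window, the condition, and the radius defining $M$.
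- Keep $\delta$, and replace $\lambda$ throughout by $\|R\|_\infty$ for any right inverse $R$. This is the classical form [7, 8].

By Proposition 4.1, the window $2\lambda\sqrt N\delta$ in the first repair cannot be improved in general by more than a factor $4+o(1)$.

## 5 Conclusion

The error bounds of Xu and Campbell follow from a single comparison inequality, evaluation at a random time, and Birkhoff's theorem. Their diagnostic needs a correction, but can keep its eigenvalue computation. At $N=1000$, the window grows by a factor of about 32, and the curvature condition becomes correspondingly stricter. We have not rerun their experiments under that condition.

## References

[1] Z. Xu and T. Campbell. Embracing the chaos: analysis and diagnosis of numerical instability in variational flows. *NeurIPS*, 2023. arXiv:2307.06957.

[2] Z. Xu, N. Chen, and T. Campbell. MixFlows: principled variational inference via mixed flows. *ICML*, 2023. arXiv:2205.07475.

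[3] Z. Xu and T. Campbell. Asymptotically exact variational flows via involutive MCMC kernels. *NeurIPS*, 2025. arXiv:2506.02162.

[4] D. Rezende and S. Mohamed. Variational inference with normalizing flows. *ICML*, 2015.

[5] J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.

[6] P. Tupper. The relation between approximation in distribution and shadowing in molecular dynamics. *SIAM Journal on Applied Dynamical Systems*, 8, 2009.

[7] B. Coomes, H. Koçak, and K. Palmer. Shadowing in discrete dynamical systems. In *Six Lectures on Dynamical Systems*. World Scientific, 1996.

[8] K. Palmer. *Shadowing in Dynamical Systems: Theory and Applications*. Kluwer, 2000.

[9] L. Kantorovich and G. Akilov. *Functional Analysis*, 2nd edition. Pergamon, 1982.

[10] K. Goebel and W. Kirk. *Topics in Metric Fixed Point Theory*. Cambridge University Press, 1990.

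[11] B. de Leeuw and S. Dubinkina. Shadowing-based data assimilation method for partially observed models. arXiv:1810.07064, 2018.

[12] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

## A Proofs

### A.1 Error bounds at a fixed flow length

*Proof of Theorem 3.2.* The mean value theorem gives
$$|\log g(y)-\log g(y')|\le\epsilon L_g(y)\qquad\text{whenever }\|y-y'\|\le\epsilon.\tag{3}$$
Suppose $\|z_i-w_i\|\le\epsilon$ for $k-N\le i\le k$. By (3), replacing $\mathbf z$ by $\mathbf w$ multiplies each nonzero term of (1) by a factor between $e^{-\epsilon C_k(\mathbf z)}$ and $e^{\epsilon C_k(\mathbf z)}$. The terms are positive, so the same holds for their sum:
$$|\log Q_k(\mathbf z)-\log Q_k(\mathbf w)|\le\epsilon\,C_k(\mathbf z).\tag{4}$$

(a) Shadowing gives $|\mathbb Ef(S_K)-\mathbb Ef(\hat X_K)|\le\ell\epsilon$. The numbers $\mathbb Ef(X_K)$ and $\mathbb Ef(S_K)$ are the integrals of $x\mapsto\sum_k a_kf(x_k)$ against $q_0$ and $\xi_0$. This function is bounded by $U$, so they differ by at most $2U\,\mathrm{TV}(\xi_0,q_0)$.

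(b) Since $Q_0(\mathbf s)=q(s_0)$, inequality (4) gives $|\log\hat q(x)-\log q(s_0)|\le\epsilon C_0(\hat{\mathbf x})$. By (3), $|\log q(s_0)-\log q(x)|\le\epsilon L_q(x)$. Add the two bounds.

(c) Since $\xi_0=q_0$, we have $S_K\sim q$. Also $Q_K(\mathbf S)=q(S_K)$. Hence
$$\mathrm{ELBO}=\mathbb E\log\frac{p(S_K)}{Q_K(\mathbf S)},\qquad \mathbb E\hat E(X)=\mathbb E\log\frac{p(\hat X_K)}{Q_K(\hat{\mathbf X})}.$$
Subtract, and apply (3) and (4) centred at either sequence:
$$|\mathrm{ELBO}-\mathbb E\hat E(X)|\le\epsilon\,\mathbb E\big[L_p(Z_K)+C_K(\mathbf Z)\big]\qquad\text{for }\mathbf Z=\hat{\mathbf X}\text{ and for }\mathbf Z=\mathbf S.\tag{5}$$
The first choice is the claim. ∎

### A.2 Error bounds for long MixFlows

Write $\|\cdot\|_m$ for the $L^m(\pi)$ norm, and let
$$P_Nf=\frac1{N+1}\sum_{n=0}^N f\circ F^{-n}.$$
Since $F$ preserves $\pi$, we have $\|P_Nf\|_m\le\|f\|_m$ for $1\le m\le\infty$.

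We use **Birkhoff's theorem** [12, Theorem 1.14] for the ergodic, measure-preserving map $F^{-1}$: if $f\in L^1(\pi)$, then $P_Nf\to\pi(f)$ $\pi$-almost everywhere. If $f\in L^m(\pi)$ with $m<\infty$, the convergence also holds in $L^m(\pi)$. For bounded $f$ this follows from dominated convergence, and it extends by density because $P_N$ has norm at most one.

*Proof of Theorem 3.3.* We need two facts about $P_N$. First, if $Z_0$ has density $h$ relative to $\pi$, then $F^n(Z_0)$ has density $h\circ F^{-n}$. So $Z_K$ has density $P_Nh$, as observed in [3]. Second, bounding the maximum in $C_k$ by a sum gives, along any exact orbit,
$$C_k(\mathbf s)\le(N+1)\,P_NG(s_k).\tag{6}$$

(a) Let $h=dq_0/d\pi$ and $h'=d\xi_0/d\pi$. Uniformly over $|f|\le1$,
$$|\mathbb Ef(X_K)-\mathbb Ef(S_K)|\le\|P_N(h-h')\|_1\longrightarrow|\pi(h-h')|=0.$$
When $\mathrm{Lip}(f)\le1$, replacing $S_K$ by $\hat X_K$ costs at most $\epsilon$.

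(b) We may assume $\pi(G)<\infty$. Write $q_N$ for the MixFlow density at length $N$. By (4) and (6),
$$|\log\hat q(X)-\log q_N(X)|\le\epsilon(N+1)P_NG(S_0)+|\log q_N(S_0)|+|\log q_N(X)|.$$
Since $\xi_0\ll\pi$, we have $P_NG(S_0)\to\pi(G)$ almost surely.

Each $q_N$ integrates to one, so $\sum_{N\ge1}q_N(y)/N^2$ is finite for Lebesgue-almost every $y$. The first term of the mixture gives $q_N(y)\ge q_0(y)/(N+1)$. Together these show that $|\log q_N(y)|=O(\log N)$ almost everywhere. Both $X$ and $S_0$ have densities, so the last two terms above are almost surely $O(\log N)$. Divide by $N$.

(c) Let $h=dq_0/d\pi$, so that $S_K$ has density $P_Nh$ relative to $\pi$. Apply (5) with $\mathbf Z=\mathbf S$, then (6), then Hölder's inequality with $\pi(P_Nh)=1$ and $\|P_Nh\|_{m_2}\le\|h\|_{m_2}$:
$$
\begin{aligned}
\frac{|\mathrm{ELBO}-\mathbb E\hat E(X)|}{N+1}
&\le\epsilon\int\Big(\frac{L_p}{N+1}+P_NG\Big)P_Nh\,d\pi\\
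&\le\epsilon\,\pi(G)+\epsilon\,\|h\|_{m_2}\Big(\frac{\|L_p\|_{m_1}}{N+1}+\|P_NG-\pi(G)\|_{m_1}\Big).
\end{aligned}
$$
The last term tends to zero. ∎

### A.3 The counterexample

*Proof of Proposition 4.1.* The maps are linear, so $M=0$. The pseudo-orbit is $\hat x_k=k\delta$ for $k<N$, and $\hat x_N=(N^2-N+1)\delta$. Every exact orbit has $s_N=s_0$, so
$$|s_0-\hat x_0|+|s_N-\hat x_N|\ge(N^2-N+1)\delta.$$
This proves the lower bound on the deviation.

To bound $\lambda$, define $u=Rv$ by
$$u_0=-Nv_0,\qquad u_k=\sum_{j=1}^{k-1}v_j\quad(1\le k<N),\qquad u_N=v_{N-1}+N\sum_{j=1}^{N-2}v_j.$$
Substitution shows that $AR=I$. The sum of the squared entries of $R$ is
$$N^2+\tfrac12(N-1)(N-2)+1+N^2(N-2)\le N^3.$$
Therefore $\|v\|_2=\|R^TA^Tv\|_2\le N^{3/2}\|A^Tv\|_2$ for every $v$. This gives $\lambda_{\min}(AA^T)\ge N^{-3}$, that is, $\lambda\le N^{3/2}$. ∎
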